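# A subgaussian dimension and the nonparametric rate of binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification when the regression function lies in a known class and the distribution of the features is unrestricted. We define a scale-sensitive dimension in which shattered cubes are replaced by subgaussian mixtures of members of the class. If the dimension has growth exponent $p>0$, the minimax excess probability of error has rate exponent exactly $1/(2+p)$. If $p=0$, the rate exponent is at least $1/2$. No convexity, symmetry or smoothness is assumed, and the lower bound holds even when the distribution of the features is known. Consequently, an exponent below $1/2$ is never improved by unlabeled data, and never worsened by flipping the labels with an unknown, feature-dependent probability of at most $1/4$. The characterization concerns exponents and leaves subpolynomial factors undetermined.

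## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$. Its law is described by the *marginal* $\mu$ of $X$ and the *regression function* $f(x)=\mathbf E\{Y\mid X=x\}$. The probability of error of a classifier $g$ exceeds the Bayes risk by

$$L(g)-L^*=\mathbf E\left\{|f(X)|\,\mathbb 1_{\{g(X)f(X)<0\}}\right\}.$$

Suppose that $f$ belongs to a known class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. A possibly randomized rule $g_n$ is built from $n$ independent copies of $(X,Y)$. Put

$$R_n=\inf_{g_n}\sup_{\mu}\sup_{f\in\mathcal F}\big(\mathbf EL(g_n)-L^*\big),\qquad R_n^*=\sup_\mu\inf_{g_n}\sup_{f\in\mathcal F}\big(\mathbf EL(g_n)-L^*\big).$$

In $R_n^*$ the rule knows $\mu$. The minimax risk with any amount of additional unlabeled data therefore lies between $R_n^*$ and $R_n$. We let $\mu$ range over all discrete distributions, only to avoid questions of measurability. The *rate exponents* are

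$$\alpha=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n},\qquad \alpha^*=\liminf_{n\to\infty}\frac{\log(1/R^*_n)}{\log n}\ \ge\alpha .$$

We ask which property of $\mathcal F$ determines $\alpha$.

Kearns and Schapire [16] distinguished this problem from that of estimating $f$. Estimation is governed by the fat-shattering dimension, see Alon, Ben-David, Cesa-Bianchi, and Haussler [1]. Yang [21] showed that the two problems have the same rate under entropy and richness conditions. In general, classification can be much easier. For this reason Horváth and Lugosi [13] proposed a dimension that counts only shattering across the decision threshold, together with a rule that can use unlabeled data.

Hu and Peale [14] obtained upper bounds of shattering type for a more general problem, using the partial concept classes of [2]. Recent work gives sharp worst-case bounds for a given VC dimension, fat-shattering dimension, or noise condition [18, 3, 11]. These results do not identify the rate of an individual class $\mathcal F$.

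Section 2 defines a new dimension and bounds $R_n$ in terms of it. Section 3 gives a lower bound on $R_n^*$ with the same exponent whenever $\alpha<1/2$. It also shows that the dimension of [13] does not determine $\alpha$. The proofs are in Sections 4 and 5.

## 2 A subgaussian dimension

For $s,t\in\mathbb R^N$ write $\langle s,t\rangle=\frac1N\sum_i s_it_i$ and $\|t\|^2=\langle t,t\rangle$. Positive and negative parts are denoted by $t^+$ and $t^-$.

**Definition 1** *Let $\gamma,d>0$. A $(\gamma,d)$-cloud of $\mathcal F$ consists of points $x_1,\dots,x_N$, not necessarily distinct, and a finitely supported random vector $h\in\mathbb R^N$ with the following properties.*

*(i) Each value of $h$ has the form $(c_if(x_i))_{i\le N}$ with $f\in\mathcal F$ and $c_i\in[1/2,2]$.*

*(ii) $\frac1N\sum_i\min(\mathbf Eh_i^+,\mathbf Eh_i^-)\ge\gamma$.*

*(iii) $\mathbf E\exp\langle t,h-\mathbf Eh\rangle\le\exp\big(\gamma^2\|t\|^2/(2d)\big)$ for all $t\in\mathbb R^N$.*

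*The subgaussian dimension $\Delta_\gamma$ is the supremum of those $d$ for which a $(\gamma,d)$-cloud exists, with $\sup\emptyset=0$. Its growth exponent is*

$$p=\limsup_{\gamma\to0}\frac{\log(1+\Delta_\gamma)}{\log(1/\gamma)}\in[0,\infty].$$

The basic example is a cube. If $\mathcal F$ realizes all patterns of $\pm2\gamma$ on $N$ points, a uniformly random pattern is a $(\gamma,N/4)$-cloud.

The definition retains two features of the cube. Both signs carry mass at least $\gamma$, and conditioning on an event of probability $e^{-d/8}$ moves the mean by at most $\gamma/2$ in norm. However, $N$ may be much larger than $d$, the values of $h$ may be much larger than $\gamma$, and one sign may dominate the other.

**Theorem 1** *There is a universal constant $C$ such that, for every $\mathcal F$, $\gamma>0$ and $n\ge2$,*

$$R_n\le\gamma+\frac1n\qquad\text{whenever}\qquad\frac{n}{\log^4n}>\frac{C\Delta_\gamma}{\gamma^2}.$$

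Thus every obstacle to classification gives rise to a cloud. The rule that attains this bound solves a finite game on the sample, and we make no claim of computational efficiency.

## 3 The dimension determines the rate

Our main result is the converse.

**Theorem 2** *For each $\kappa\in(0,1)$ there are constants $C$ and $n_0$ with the following property. Suppose that $\mathcal F$ has a $(\gamma,d)$-cloud, and put $n=d/\gamma^2$. If $n\ge n_0$ and $d\ge n^\kappa$, then for some integer $m\geq0$,*

$$R^*_m\ge\frac{\gamma}{\log^Cn}\qquad\text{and}\qquad (m+1)(R_m^*)^2\ge d\,n^{-\kappa}.$$

*This remains true if $[1/2,2]$ is replaced by $[1/4,4]$ in Definition 1.*

The hard problem found here may have excess risk well above $\gamma$. This does not affect exponents.

**Corollary 1** *For every class $\mathcal F$,*

$$\min(\alpha,1/2)=\min(\alpha^*,1/2)=\frac1{2+p}.$$

*In particular, $\alpha^*=\alpha$ whenever $\alpha<1/2$.*

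Göpfert et al. [10] ask whether unlabeled data can improve a minimax rate when no assumption links the marginal to the labels. For noiseless labels from a VC class, Darnstädt, Simon, and Szörényi [7] rule this out up to logarithmic factors. When the marginal is unrestricted, Corollary 1 rules out an improved exponent for every class of regression functions with $\alpha<1/2$.

Horváth and Lugosi note that exploiting the assumption $f\in\mathcal F$ costs robustness. At the level of exponents, the assumption need only hold up to a factor that may vary arbitrarily with $x$.

**Corollary 2** *Let $\mathcal F'$ consist of all functions $cf$ with $f\in\mathcal F$, $c:\mathcal X\to[1/2,2]$ and $|cf|\le1$. Then $\min(\alpha,1/2)$ is the same for $\mathcal F'$ and $\mathcal F$.*

The case $c\le1$ corresponds to flipping each label with an unknown probability of at most $1/4$.

**Example.** Fix an integer $q\ge1$. Let $\mathcal X$ be a disjoint union of blocks, where block $j$ consists of $2^{jq}$ cells. Consider all functions that vanish outside some block $j$ and, on each cell of that block, are either identically $-2^{-j}$ or $\{0,1\}$-valued. Call this class $\mathcal F_1$ if the cells are single points, and $\mathcal F_2$ if the cells of block $j$ have $4^j$ points.

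A set on which all strict sign patterns occur lies in one block and meets each cell at most once. On such sets the two classes have the same nonzero values. Hence their dimensions in the sense of [13] agree at every scale. Their VC dimensions are infinite, as are their fat-shattering dimensions at all small scales.

For $\mathcal F_1$, predict $-1$ exactly at the points where the label $-1$ has been seen. This gives

$$R_n\le\max_j2^{-j}\min(1,2^{jq}/n)=O(n^{-1/q}).$$

For $\mathcal F_2$, put $\gamma=2^{-j}$ and treat the cells of block $j$ independently. With probability $1/2$ make a cell identically $-\gamma$, and otherwise fill it with independent Bernoulli$(\gamma)$ values. By Hoeffding's lemma this is a $(\gamma/2,\gamma^{-q}/8)$-cloud. Thus $\alpha\ge1/q$ for $\mathcal F_1$, whereas $\alpha\le1/(q+2)$ for $\mathcal F_2$. □

The results have two limitations. They do not distinguish among rates faster than $n^{-1/2}$. Also, we do not know whether the factor $n^{-\kappa}$ in Theorem 2 can be replaced by a power of the logarithm.

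## 4 Proof of Theorem 1

We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information. In this section $|\cdot|$ and $s\cdot t$ denote the unnormalized Euclidean norm and inner product.

Suppose that $\mathbf E_Pe^{t\cdot\xi}\le e^{c|t|^2/4}$ for all $t$. The variational formula for relative entropy gives

$$|\mathbf E_Q\xi|^2\le c\,D(Q\|P).\tag{1}$$

If the hypothesis holds conditionally on a $\sigma$-field $\mathcal A$, then (1) and the Cauchy–Schwarz inequality give, as in Russo and Zou [20],

$$\mathbf E\,\phi\cdot\xi\le\sqrt{c\,I(\phi;\xi\mid\mathcal A)\,\mathbf E|\phi|^2}\tag{2}$$

for every random vector $\phi$.

The first lemma restates the optimality conditions of rate-distortion theory, see Blahut [5]. Decompositions of a measure in a similar spirit appear in Eldan [8].

**Lemma 1** *Let $z$ be a finitely supported random vector in $[-1,1]^N$, and let $c>0$. There is a finitely supported distribution $q$ on $[-1,1]^N$ such that, if $\theta$ is drawn given $z$ with probability proportional to $q(\theta)e^{-|z-\theta|^2/c}$, then*

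$$\mathbf E\{e^{t\cdot(z-\theta)}\mid\theta\}\le e^{c|t|^2/4}\ \text{ for all }t,\qquad \mathbf E\{z\mid\theta\}=\theta,\qquad c\,I(\theta;z)\le\mathbf E|\theta-\mathbf Ez|^2 .$$

**Proof.** Put $Z_q(z)=\int e^{-|z-\theta|^2/c}q(d\theta)$, and let $q$ maximize $\mathbf E\log Z_q(z)$. By compactness and Carathéodory's theorem there is a finitely supported maximizer. Optimality implies

$$\mathbf E\{e^{-|z-\theta'|^2/c}/Z_q(z)\}\le1$$

for every $\theta'$ in the cube, with equality on the support of $q$. Projection onto the cube extends the inequality to all $\theta'\in\mathbb R^N$.

Taking $\theta'=\theta+ct/2$ proves the first claim, and letting $t\to0$ proves the second. Finally, comparing $q$ with the point mass at $\mathbf Ez$ gives

$$cI(\theta;z)=-\mathbf E|z-\theta|^2-c\,\mathbf E\log Z_q(z)\le\mathbf E|z-\mathbf Ez|^2-\mathbf E|z-\theta|^2=\mathbf E|\theta-\mathbf Ez|^2.\qquad\square$$

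**Proof of Theorem 1.** Assume that $R_n>\gamma+1/n$, and put $N=n+1$. We construct a cloud.

For fixed $x_1,\dots,x_N$, consider the leave-one-out game, as in [12]. Nature picks $f\in\mathcal F$, and independent labels $Y_i$ with means $f_i=f(x_i)$ are drawn. For each $i$, the learner guesses the sign of $f_i$ from the other labels and pays $|f_i|/N$ for a wrong guess.

Strategies for these games give a classification rule: insert the query point at a uniformly random position in the sample. By exchangeability, some game has value greater than $\gamma+1/n$. The learner has finitely many pure strategies. The minimax theorem therefore gives a finitely supported prior on $f$ whose leave-one-out Bayes risk exceeds $\gamma+1/n$.

Draw $f$ from this prior, and then draw the labels. Let $J=\lceil C_0\log N\rceil$, with $C_0$ a large constant. Let $b_1,\dots,b_N$ be independent and uniform on $\{1,\dots,J\}$, and set

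$$z^j_i=Y_i\mathbb 1_{\{b_i=j\}},\qquad c_j=16j^2 .$$

We generate $\theta_1,\dots,\theta_J$ in turn, with fresh randomness, and write $\mathcal G_j=\sigma(\theta_1,\dots,\theta_j)$. For $j<J$, obtain $\theta_j$ by applying Lemma 1 with constant $c_j$ to the conditional law of $z^j$ given $\mathcal G_{j-1}$. For $j=J$, do the same with

$$\bar z=\mathbf E\{z^J\mid f,\mathcal G_{J-1}\}$$

in place of $z^J$. In all cases $\theta_j=\mathbf E\{z^j\mid\mathcal G_j\}$. Put $K_j=I(\theta_j;f,Y,b\mid\mathcal G_{j-1})$, so that $K_1\le N\log3$.

*The information decreases geometrically.* For $1\le j<J$, let $\phi_j=\theta_{j+1}-\mathbf E\{\theta_{j+1}\mid\mathcal G_j\}$. Then

$$\mathbf E|\phi_j|^2=\mathbf E\,\phi_j\cdot z^{j+1}=\mathbf E\,\phi_j\cdot(z^j-\theta_j)+\mathbf E\,\phi_j\cdot(z^{j+1}-z^j).$$

Apply (2) to the first term with $\mathcal A=\mathcal G_j$ and $c=c_j$. The mutual information is at most $K_{j+1}$.

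For the second term, let $\mathcal A$ be generated by $\mathcal G_{j-1}$, $f$, $Y$, and the $b_i$ with the values $j$ and $j+1$ identified. Given $\mathcal A$, the coordinates of $z^{j+1}-z^j$ are independent, symmetric and bounded by $1$, so (2) applies with $c=2$. By the chain rule, the mutual information is at most $K_j+K_{j+1}$. Together with Lemma 1, this yields

$$\sqrt{c_{j+1}K_{j+1}}\le\sqrt{\mathbf E|\phi_j|^2}\le\sqrt{c_jK_{j+1}}+\sqrt{2(K_j+K_{j+1})}.$$

Since $\sqrt{c_{j+1}}-\sqrt{c_j}=4$, it follows that $K_{j+1}\le K_j/7$. For large $C_0$, the same display gives

$$J\sqrt{\mathbf E|\phi_{J-1}|^2/N}\le1/n.\tag{3}$$

*The cloud.* Put $h=J\bar z$. When $b_i=J$, the label $Y_i$ is not used in generating $\mathcal G_{J-1}$. Hence

$$h_i=f_i\cdot J\,\mathbf P\{b_i=J\mid f,\mathcal G_{J-1}\}.$$

Changing $b_i$ from $j$ to $J$ changes $|z^j-\theta|^2$ by at most $3$. It therefore changes the conditional probability of any value of $(\theta_1,\dots,\theta_{J-1})$ by a factor of at most $e^{6/16}<2$. This proves property (i).

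Next, $\mathbf E\{h_i^\pm\mid\mathcal G_{J-1}\}=J\,\mathbf E\{f_i^\pm\mathbb 1_{\{b_i=J\}}\mid\mathcal G_{J-1}\}$. The expected minimum of these two quantities is the expected loss, given $b_i=J$, of a $\mathcal G_{J-1}$-measurable guess at $i$, where a wrong sign costs $|f_i|$. On this event the guess does not use $Y_i$. So the average over $i$ of these expected minima exceeds $\gamma+1/n$.

Because $\min(s,t)=(s+t-|s-t|)/2$, inequality (3) shows that replacing $\mathcal G_{J-1}$ by $\mathcal G_J$ lowers this average by at most $1/n$. Thus (ii) holds conditionally on some value of $(\theta_1,\dots,\theta_J)$. By Lemma 1, (iii) holds for the same conditional law with $d=N\gamma^2/(8J^4)$. Therefore $\Delta_\gamma\ge N\gamma^2/(8J^4)$, which proves the theorem. □

## 5 Proof of Theorem 2

A cloud need not itself be a hard prior. If one sign dominates, the labels at points where $|f|$ is large may reveal where the other sign occurs. We therefore select points, in a way that depends on $f$, so that the two signs have comparable mass and the largest values are avoided. The main difficulty is to keep the selection from revealing $f$.

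The first tool is a form of the spread lemma of Alweiss, Lovett, Wu, and Zhang [4] and Frankston, Kahn, Narayanan, and Park [9]. We adapt the resampling proof of Mossel, Niles-Weed, Sun, and Zadik [19], since we also need property (iii) below.

**Lemma 2** *Let $\zeta$ take finitely many values, and let $S=S(\zeta)\subset\{1,\dots,M\}$, where $M\geq2$. Suppose that $\mathbf P\{U\subset S\}\le\delta^{|U|}$ whenever $|U|>r$. Put $q=2e\delta$ and $l=\lceil\log_2M\rceil$, and assume $lq\le1/2$. Then $\zeta$ can be coupled with a random set $V$ such that*

*(i) the events $\{i\in V\}$ are independent, with a common probability at most $lq$;*

*(ii) $\mathbf E|S\setminus V|\le2r\log(e/q)+3$;*

*(iii) $\mathbf P\{i\in V\mid\zeta\}\le lq$ whenever $i\notin S$.*

**Proof.** We couple $\zeta$ successively with independent Bernoulli$(q)$ subsets $V_1,\dots,V_l$, and let $V$ be their union. We maintain the property that, given $V_1,\dots,V_j$, the remainder $A=S\setminus(V_1\cup\dots\cup V_j)$ satisfies the hypothesis on $S$.

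Condition on $V_1,\dots,V_j$. Draw a fresh Bernoulli$(q)$ set $W$. Let $(\zeta',W')$ be a conditionally independent copy of $(\zeta,W)$ given $A\cup W$, and let $A'$ be its remainder. Replace $\zeta$ by $\zeta'$, and put $V_{j+1}=W$. The joint law of $\zeta$ and the earlier sets is unchanged.

We have $A'\cup W'=A\cup W$. So the new remainder $A'\setminus W$ lies in $A\cap A'$. As $A$ is independent of $W$, the hypothesis is maintained. Also $W\subset S(\zeta')\cup W'$, and $W'$ is independent of $\zeta'$. A union bound over the rounds proves (iii).

The density of $A\cup W$ with respect to the Bernoulli$(q)$ law is $Z(U)=\sum_{a\subset U}\mathbf P\{A=a\}q^{-|a|}$. By Bayes' formula,

$$\mathbf E\{e^{|A\cap A'|}Z(A\cup W)\mid A\}=\sum_a\mathbf P\{A=a\}(e/q)^{|a\cap A|}\le(e/q)^r+(1+e\delta/q)^{|A|}.$$

Now $\mathbf E\log Z(A\cup W)$ is a relative entropy, hence nonnegative. Jensen's inequality gives

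$$\mathbf E|A\cap A'|\le\tfrac12\mathbf E|A|+r\log(e/q)+1.$$

Iterating $l$ times proves (ii). □

In the next lemma, norms and inner products refer to a probability measure $\mu$ on a finite set. The idea of tilting by products resembles the sifting argument of Kelley and Meka [17].

**Lemma 3** *Let $G$ be a random $[0,1]$-valued function under a finitely supported law $P$. Put $y(x_1,\dots,x_r)=\mathbf E_P\prod_jG(x_j)$.*

*(i) For $s\ge1$ and $t\ge0$,*

$$\int y^s\mathbb 1_{\{y\ge e^{-t}\}}\,d\mu^r\le\Big(\sup_{D(Q\|P)\le t}\int(\mathbf E_QG)^s\,d\mu\Big)^r .$$

*(ii) Suppose that $\theta\ge2$ and $\theta\|\mathbf E_QG\|^2\le\Lambda+D(Q\|P)/(10\log\theta)$ for all $Q$. Then, for an independent copy $G'$ of $G$,*

$$\mathbf Ee^{\theta\langle G,G'\rangle}\le e^{2\Lambda}+2 .$$

**Proof.** If $y\ge e^{-t}$ for a tuple, the same holds for each of its initial segments. Moreover,

$$y(x_1,\dots,x_{j+1})=y(x_1,\dots,x_j)\,\mathbf E_QG(x_{j+1}),$$

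where $dQ/dP=\prod_{i\le j}G(x_i)/y(x_1,\dots,x_j)\le e^t$. Integrating from the last coordinate to the first proves (i).

For (ii), note that $\mathbf E\langle G,G'\rangle^r=\int y^2d\mu^r$. Part (i) with $t=r\log\theta$ gives

$$\mathbf E(\theta\langle G,G'\rangle)^r\le\theta^{-r}+(\Lambda+r/10)^r\le2^{-r}+(2\Lambda)^r+(r/5)^r.$$

Divide by $r!$ and sum over $r\geq1$. □

**Lemma 4** *Let $f\in\mathcal F$ and a finite sequence $\mathcal D$ of points be jointly distributed, with $\mathbf E|\mathcal D|\le N_0$. Give each entry of $\mathcal D$ an independent Poisson$(w)$ number of labels, drawn according to $f$. A wrong sign at $x$ costs $|f(x)|$. Suppose that every way of guessing the signs on $\mathcal D$ from these data has expected total cost at least $\Lambda_0>0$. Then for some $m\ge0$,*

$$R_m^*\ge\frac{\Lambda_0}{3N_0},\qquad(m+1)R_m^*\ge\frac{w\Lambda_0}3 .$$

**Proof.** Otherwise $R_m^*\le\Lambda_0/(3N_0)+w\Lambda_0/(3(m+1))$ for all $m$. Given $\mathcal D$ and $f$, the data amount to a sample from the uniform distribution on $\mathcal D$, whose size $m$ is Poisson$(w|\mathcal D|)$. Use a nearly minimax rule for this marginal. Since $\mathbf E\{1/(m+1)\mid\mathcal D\}\le1/(w|\mathcal D|)$, its expected total cost exceeds $2\Lambda_0/3$ by arbitrarily little. This is a contradiction. □

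We shall take $w=1/(16\Gamma^2)$, where $|f|\le\Gamma$ on $\mathcal D$. Then

$$\text{the labels at a point reduce the expected cost at that point by a factor of at most }4.\tag{4}$$

Indeed, their $\chi^2$-divergence from fair coin labels is $e^{wf^2}-1$, so their total variation distance from such labels is less than $1/4$. Replace a guess by its more likely value when these labels are fair coins. The original guess agrees with the replacement with probability at least $1/4$, whatever $f$ is.

From now on fix a $(\gamma,d)$-cloud with multipliers in $[1/4,4]$. Let $\nu$ be its law, and attach to each value of $h$ a corresponding $f\in\mathcal F$. We regard both as functions on $\{1,\dots,N\}$, equipped with the uniform measure $\mu$. Guesses are allowed to depend on the index. We may therefore reverse signs at individual indices and assume that $\bar h=\mathbf E_\nu h\ge0$.

Put

$$s=\lceil8/\kappa\rceil,\qquad\tau=n^{-1/s},$$

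so that $d\ge\tau^{-8}$ and $\gamma\ge n^{-1/2}$. The notation $A\lesssim B$ means $A\le B\log^Cn$, with $C$ depending only on $\kappa$. We take $n$ so large that such factors are negligible compared with powers of $1/\tau$. A *dyadic* number is an integer power of $2$. For an interval $J$, write $f_J=f\mathbb 1_{\{f\in J\}}$.

**Lemma 5** *There are a prior $P\ll\nu$, a set $B$ of indices, an interval $J$, and dyadic numbers $u\le4$, $v$, $a\le1$, $\lambda$, $\rho\ge1$ with the following properties. Put*

$$\varphi=f^-\mathbb 1_{\{a/2<f^-\le a\}},\qquad K=n\lambda u\max(1,u/a),$$

*and let $b$ be the least dyadic number not below $\max(a,u/\tau^2)$.*

*(a) $\gamma\lesssim v\lesssim\min(u,a)$, $\ \mu(B)v\lesssim\lambda$, and $d\lesssim n\lambda v$.*

*(b) $\int_Bf^-d\mu\le2\lambda$ almost surely under $P$, and $\int_B\mathbf E_P\varphi\,d\mu\gtrsim\lambda$.*

*(c) $J$ occurs in the list $(a,b],(0,a],(b,2b],(b,4b],\dots,(b,1]$, which has only its first two entries if $b\geq1$. On $B$,*

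$$\rho\,\mathbf E_P\varphi\le96\,\mathbf E_Pf_J<2\rho\,\mathbf E_P\varphi,$$

*and $96\,\mathbf E_Pf_{J'}<\mathbf E_P\varphi$ for every earlier interval $J'$ of the list.*

*(d) For all $Q\ll P$,*

$$n\big\|(\mathbf E_Q|f|-u/\tau)^+\mathbb 1_B\big\|^2\le D(Q\|P)/\tau^2 .$$

*(e) There are universal constants $c,C>0$ such that, for all $Q\ll P$,*

$$\int_B\min\Big(\frac{\mathbf E_Qf_J}\rho,\mathbf E_Q\varphi\Big)d\mu\ge c\int_B\mathbf E_Q\varphi\,d\mu-\frac{C\lambda}{\tau^2K}D(Q\|P).$$

**Proof.** *A first change of prior.* Write $v_Q=\mathbf E_Qh^-$ and $k(Q)=n\|v_Q\mathbb 1_{\{v_Q\ge\gamma/2\}}\|^2$. Since $\int v_\nu\,d\mu\ge\gamma$, we have $k(\nu)\ge d/4$. Let $\pi$ maximize the upper semicontinuous function $k(Q)-D(Q\|\nu)/\tau$, and put $k=k(\pi)$. Then $k\ge d/4$ and $D(\pi\|\nu)\le\tau k$.

By (1) and by maximality, every $Q\ll\nu$ satisfies

$$n\|\mathbf E_Qh-\bar h\|^2\le2D(Q\|\nu),\qquad n\|v_Q\|^2\le2k+D(Q\|\nu)/\tau.\tag{5}$$

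Setting $e_Q=4|\mathbf E_Qh-\bar h|+8v_Q$, we obtain

$$\mathbf E_Q|f|\le4\bar h+e_Q,\qquad n\|e_Q\|^2\le C\big(k+D(Q\|\nu)/\tau\big).\tag{6}$$

By the pigeonhole principle there are dyadic $u\ge v\ge\gamma/4$ and a set $A$ with $n\mu(A)v^2\gtrsim k$, on which

$$v\le v_\pi<2v,\qquad u\le\max(\bar h,v)<2u.$$

We have $\mathbf E_\pi\int_Af^-d\mu\ge\mu(A)v/4$. Disregard the outcomes for which the integral is below $\mu(A)v/8$. For each remaining outcome, values $f^-\le v/16$ contribute at most half of the integral. A second use of the pigeonhole principle gives dyadic $\lambda$ and $a\ge v/16$, and an event $\mathcal E_0$ with $\pi(\mathcal E_0)\lambda\gtrsim\mu(A)v$, on which

$$\lambda\lesssim\int_A\varphi\,d\mu\le\int_Af^-d\mu\le2\lambda.\tag{7}$$

This proves (a) for every $B\subset A$, and shows that $k\lesssim K$.

Let $\pi'=\pi(\cdot\mid\mathcal E_0)$. The chain rule gives $D(\pi'\|\nu)\le(\tau k+\log2)/\pi(\mathcal E_0)$. By (5), (7) and the Cauchy–Schwarz inequality, $\lambda\lesssim\mu(A)v/\sqrt{\pi(\mathcal E_0)}$. Hence $\pi(\mathcal E_0)\gtrsim1$ and $D(\pi'\|\nu)\lesssim\tau k$.

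*A second change of prior.* The function $\psi(y,z)=z\log(1+y/z)$, with $\psi(y,0)=0$, is concave and homogeneous. Define the convex functional

$$\Phi(Q)=\tau^2n\big\|(\mathbf E_Q|f|-u/\tau)^+\mathbb 1_A\big\|^2-\frac{\tau^2K}\lambda\sum_{J'}\int_A\psi(\mathbf E_Qf_{J'},\mathbf E_Q\varphi)\,d\mu,$$

where $J'$ runs through the list in (c). Let $P$ maximize $\Phi(Q)-D(Q\|\nu)$ among the priors supported on $\mathcal E_0$.

Jensen's inequality and (7) give $-\Phi(\pi')\lesssim\tau^2K$. By (6), $\Phi(P)\le C\tau^2k+C\tau D(P\|\nu)$. Comparing $P$ with $\pi'$, we find

$$D(P\|\nu)\lesssim\tau K.\tag{8}$$

Write $\hat\varphi=\mathbf E_P\varphi$. We remove three sets from $A$.

1. Remove the points where $\hat\varphi$ is below half of its average over $A$. This loses at most half of $\int_A\hat\varphi\,d\mu$, and leaves $\hat\varphi\gtrsim v$.

2. Remove the remaining points where $\mathbf E_Pf^+<\hat\varphi/32$. There $\mathbf E_Ph\le-\hat\varphi/8$, so $|\mathbf E_Ph-\bar h|\ge\bar h+\hat\varphi/8\gtrsim\max(u,\hat\varphi)$. Since $\hat\varphi\le a$, the square of this quantity is $\gtrsim\hat\varphi K/(n\lambda)$. By (5) and (8), the integral of $\hat\varphi$ over these points is $\lesssim\tau\lambda$.

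3. Remove the points where $\mathbf E_P|f|>u/\tau$. There $4e_P^2\ge(\mathbf E_P|f|)^2\ge\hat\varphi K/(\tau n\lambda)$. By (6) and (8), the loss is again $\lesssim\tau\lambda$.

The set $(0,1]$ is covered by at most three intervals of the list. So at each remaining point there is a first interval $J$ with $96\,\mathbf E_Pf_J\ge\hat\varphi$, and a dyadic $\rho$ as in (c). There are $O(\log^2n)$ possible pairs $(J,\rho)$. Let $B$ be the set of points belonging to the pair with the largest integral of $\hat\varphi$. Then (b) and (c) hold.

The maximized functional is differentiable at $P$ along the face $\{Q\ll P\}$, and its derivative there vanishes. Therefore

$$\Phi(Q)-\Phi(P)-\Phi'(P)(Q-P)\le D(Q\|P).$$

The left-hand side is a sum of integrals of nonnegative terms, each the gap between a convex function and its tangent. Keeping only the quadratic terms on $B$ gives (d).

For (e), fix a point of $B$ and put $r_0=\mathbf E_Pf_J/\hat\varphi\ge1/96$. For $z>0$, the gap of $-\psi$ at $(y,z)$ is $z(t-1-\log t)$, where $t=(1+y/z)/(1+r_0)$. If $y\le r_0z/2$, this is at least a constant times $z$. Otherwise $\min(y/\rho,z)\ge z/192$. In both cases $\min(y/\rho,z)$ is at least $z/192$ minus a constant times the gap. Integration over $B$ gives (e). □

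**Proof of Theorem 2.** Draw $f$ from the prior $P$ of Lemma 5. We construct $\mathcal D$ so that Lemma 4 applies with

$$\Lambda_0/N_0\gtrsim\xi v,\qquad w\Lambda_0\gtrsim\tau^7n\lambda/\xi\tag{9}$$

for some $\xi\ge1$. By (a), this gives $R_m^*\gtrsim\gamma$ and $(m+1)(R_m^*)^2\gtrsim\tau^7d$. The theorem follows, since $\tau^8\ge n^{-\kappa}$.

**Case 1: $J=(a,b]$.** Here $a<b\le2u/\tau^2$. Let $M=\lceil\tau^3K/\lambda\rceil$, and draw $X_1,\dots,X_M$ independently from $\mu$. If $X_i\in B$, mark $i$ with $+$ with probability $f_J(X_i)/\rho$, and with $-$ with probability $\varphi(X_i)$. Let $\mathcal D$ consist of the marked points, and take $w=1/(16b^2)$. By (b) and (c), we may take $N_0=CM\lambda$.

For the guess at $X_i$, reveal all the other points, their marks, and their numbers of positive and negative labels. The marks and label counts have entropy $\lesssim M\lambda\lesssim\tau^3K$. So the resulting posterior $Q$ satisfies $\mathbf ED(Q\|P)\lesssim\tau^3K$, and it is independent of $X_i$.

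A wrong guess at a marked point costs at least $a/2$. By (e), (b) and (4), the expected cost at $i$ is $\gtrsim a\lambda$. Thus $\Lambda_0\gtrsim aM\lambda$. Since $K\ge n\lambda u^2/a$, this proves (9) with $\xi=1$.

**Case 2: $J=(0,a]$ or $J=(b,\Gamma]$.** If $J=(0,a]$, put $\Gamma=a$ and $\xi=\rho$. In this situation we shall oversample negative points. If $J=(b,\Gamma]$, put $\xi=1$. In this situation we shall discard positive points. Set

$$M=\lceil\tau^3n\Gamma^2\rceil,\quad w=\frac1{16\Gamma^2},\quad\varepsilon=\frac{\tau^3}{\xi^2},\quad\vartheta=\frac{\min(u,\Gamma)}{\Gamma^2},\quad T=M\vartheta\lambda .$$

By (a), $2\le M\le2\tau^3n\Gamma^2$ and $1/\tau\le T\le2\tau^3K$.

Define a retention probability $\beta$ as follows. It is $0$ outside $B$ and where $|f|>\Gamma$. On the rest of $B$ it is $\xi/\rho$ where $f>\Gamma/2$, and $1$ elsewhere. By (b) and (c),

$$\mathbf E_P\int\beta\,(f^+/\xi+f^-)\,d\mu\le C\lambda.\tag{10}$$

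Let $\mathcal E$ be the event that this integral is at most $\lambda/\tau$. Then $P(\mathcal E^c)\le C\tau$. Put

$$G=\mathbb 1_{\mathcal E}\,\beta\,(f^+/\xi+f^-)/\Gamma\in[0,1].$$

For $Q\ll P$, write $e=(\mathbf E_Q|f|-u/\tau)^+\mathbb 1_B$ and $z=\Gamma\,\mathbf E_QG$. Then $z\le\min(u,\Gamma)/\tau+e$ and $\int z\,d\mu\le\lambda/\tau$. It follows that $\|z\|^2\le2\min(u,\Gamma)\lambda/\tau^2+\|e\|^2$. By (d),

$$2M\|\mathbf E_QG\|^2\le4T/\tau^2+4\tau D(Q\|P).$$

Lemma 3(ii) now gives

$$\log\mathbf Ee^{2M\langle G,G'\rangle}\le CT/\tau^2.\tag{11}$$

*Step 1: the discarded set.* Draw $X=(X_1,\dots,X_M)$ from $\mu^M$. Using independent coins, retain each $i$ with probability $\beta(X_i)$. Let $\zeta$ consist of the outcome drawn from $P$ and these coins. Define

$$S=\{i:X_i\in B,\ i\text{ is not retained}\},\qquad S'=\{i\in S:|f(X_i)|>b\}.$$

Every $i\in S'$ satisfies $|f(X_i)|>\Gamma'$, where $\Gamma'=\max(b,\Gamma/2)$. Let $G_1=\mathbb 1_B\mathbb 1_{\{|f|>\Gamma'\}}$. Markov's inequality gives $\mathbf E_QG_1\le\min(1,\tau+e/\Gamma')$. Since $\tau^s=1/n$, property (d) implies

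$$M\int(\mathbf E_QG_1)^s\,d\mu\le M\big((2\tau)^s+16\|e\|^2/\Gamma^2\big)\lesssim\tau\big(1+D(Q\|P)\big).$$

Let $\delta=\log^{-C_1}n$, where $C_1$ will be chosen in Step 4. Call a set $U$ *heavy* if $\mathbf P\{U\subset S'\mid X\}>\delta^{|U|}$. By Lemma 3(i) with $t=r\log(1/\delta)$, the expected number of heavy sets of size $r\ge1$ is at most

$$\frac{\delta^{-sr}}{r!}\big(r\tau\log^Cn\big)^r\le4^{-r}.$$

Thus the largest size of a heavy set, taken as $0$ if there is none, has expectation at most $1$. Apply Lemma 2 to $S'$, conditionally on $X$. It gives a set $V$ with $\mathbf E|S'\setminus V|\lesssim1$.

*Step 2: the selection.* Let $V'$ be an independent Bernoulli subset, with density chosen so that $V\cup V'$ has density exactly $1/2$. Put $\sigma_i=1$ if $i\notin V\cup V'$, and $\sigma_i=-1$ otherwise. Given $X$, the vector $\sigma$ is uniform on $\{-1,1\}^M$, although it is not independent of $f$.

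Let $\tilde f_i=f(X_i)$ if $i$ is retained and $\mathcal E$ holds, and let $\tilde f_i=0$ otherwise. Put

$$A_i^+=\tilde f_i^+/\xi,\qquad A_i^-=\tilde f_i^-\mathbb 1_{\{a/2<\tilde f_i^-\le a\}},\qquad F_i=(\tilde f_i^+/\xi+\tilde f_i^-)/\Gamma .$$

Then $\mathbf E\{F_i\mid f,X\}=G(X_i)$, and (10) gives $\mathbf E(A_i^++A_i^-)\le C\lambda$.

Select each $i$ independently with probability

$$p_i=\varepsilon(1+\sigma_i)+\varepsilon(\xi-1)\mathbb 1_{\{A_i^->0\}}.$$

Let $\mathcal D$ consist of the points that are both selected and retained. If $\xi>1$, then $J=(0,a]$, and (b) and (c) give $\xi\lambda\lesssim a\mu(B)$. Also $\mathbf P\{A_i^->0\}\le4\lambda/a$. So in both situations we may take

$$N_0\lesssim\varepsilon M\mu(B).\tag{12}$$

Consider the following auxiliary data. The variable $Z^0$ records which indices are selected, together with a Poisson$(w)$ number of labels of mean $\tilde f_i$ at each selected $i$. The set $S^*$ consists of the selected indices in $S$. Put $Z=(Z^0,S^*)$.

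On $\mathcal E$, the sequence $\mathcal D$ and its labels can be read off from $(X,Z)$. We shall count only costs incurred on $\mathcal E$, so we may work with these data.

We next bound the entropy of $S^*$. A selected index in $S'$ lies outside $V$. The set $S\setminus S'$ is empty unless $\Gamma=a<b$. In that situation, (b) and (c), applied to the earlier interval $(a,b]$, give

$$\mathbf E|S\setminus S'|\le CM\lambda/a\le CT/\tau^2.$$

Each index in $S$ is selected with probability at most $2\tau^3$. Therefore $\mathbf E|S^*|\lesssim1+\tau T$, and

$$H(S^*)\le(1+\mathbf E|S^*|)\log(M+1)\lesssim\tau T.\tag{13}$$

*Step 3: the data carry little relevant information.* We measure this with auxiliary marks. Put $W_0=\mathbb 1_{\mathcal E}$. Given everything so far, draw independent marks $W_i\in\{+,-,0\}$, where $W_i=\pm$ with probability $\vartheta A_i^\pm$. This is possible because $\vartheta\Gamma\le1$. The expected number of nonzero marks is at most $CT$. So $W=(W_0,\dots,W_M)$ has entropy $H(W)\lesssim T$. We claim that

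$$I(W;Z\mid X)\lesssim\tau T.\tag{14}$$

We use the second moment method, see [15]. Condition on $X$. As reference law for $Z^0$, select each index with probability $\varepsilon$ and use fair coin labels. For two values of $(\zeta,\sigma)$, distinguished by a prime, the likelihood ratios at index $i$ have inner product

$$k_i=1+\frac{(p_i-\varepsilon)(p_i'-\varepsilon)}{\varepsilon(1-\varepsilon)}+\frac{p_ip_i'}{\varepsilon}\big(e^{w\tilde f_i\tilde f_i'}-1\big).$$

In the order of positive semidefinite kernels,

$$0\preceq k_i\preceq(1+4\varepsilon\sigma_i\sigma_i')\Big(1+\sum_{j\ge0}\phi_{ij}\phi'_{ij}\Big),\tag{15}$$

where

$$\phi_{i0}=2\sqrt\varepsilon\,(\xi-1)\mathbb 1_{\{A_i^->0\}},\qquad\phi_{ij}=\frac{p_i(\sqrt w\tilde f_i)^j}{\sqrt{\varepsilon\,j!}}\quad(j\ge1).$$

Here we used $(y+z)(y'+z')\preceq2yy'+2zz'$. If $\xi>1$ and $A_i^->0$, then $F_i>1/2$. It follows directly from the definitions that

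$$|\phi_{ij}|\le4^{1-j}\tau^{3/2}F_i\qquad(j\ge0).$$

We now use Bonami's hypercontractive inequality [6], applied to $\mathbf E\{\Xi\mid\sigma\}$. It states that for uniform $\sigma$, any real random variable $\Xi$, and $0\le t\le1$,

$$\sum_Ut^{|U|}\Big(\mathbf E\,\Xi\prod_{i\in U}\sigma_i\Big)^2\le\big(\mathbf E|\Xi|^{1+t}\big)^{2/(1+t)}.\tag{16}$$

Fix a value of $W$, and let $\omega>0$ be its probability given $X$. Let $\chi^2$ be the divergence of the corresponding conditional law of $Z^0$ from the reference law. Let $y_U$ be the conditional expectation of $\prod_{i\in U}F_i$.

By the Schur product theorem, the inequalities (15) may be multiplied over $i$. Expand the product of the second factors. Apply (16) with $t=4\varepsilon$ to each product of the $\phi_{ij}$, multiplied by the indicator of the fixed value of $W$. Since $0\le F_i\le1$, $\sum_j16^{1-j}\le18$ and $2/(1+4\varepsilon)\ge2-8\tau^3$, the result is

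$$1+\chi^2\le\omega^{-8\tau^3}\sum_U(18\tau^3)^{|U|}y_U^{\,2-8\tau^3}.$$

By considering whether or not $y_U\ge M^{-|U|}$, we see that $y_U^{2-8\tau^3}\le2^{|U|}y_U^2+M^{-|U|}$. So the sum is at most $3$ times the expectation of $\exp(36\tau^3\sum_iF_iF_i')$ for two independent draws given the value of $W$. By Jensen's inequality,

$$1+\chi^2\le3\,\omega^{-8\tau^3}\Big(\omega^{-2}\,\mathbf E\big\{e^{\sum_iF_iF_i'}\mid X\big\}\Big)^{36\tau^3},$$

where the two draws now share only $X$.

As $e^x\le1+2x$ on $[0,1]$, we have $\mathbf Ee^{\sum_iF_iF_i'}\le\mathbf Ee^{2M\langle G,G'\rangle}$. Averaging and using (11),

$$I(W;Z^0\mid X)\le\mathbf E\log(1+\chi^2)\le\log3+80\tau^3H(W)+C\tau T.$$

Together with (13), this proves (14).

*Step 4: the cost of guessing.* For a $\sigma$-field $\mathcal A$, put

$$r_i(\mathcal A)=\mathbf E\min\big(\mathbf E\{A_i^+\mid\mathcal A\},\mathbf E\{A_i^-\mid\mathcal A\}\big).$$

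This is the least expected cost of an $\mathcal A$-measurable guess, when guessing $-1$ costs $A_i^+$ and guessing $1$ costs $A_i^-$. It decreases as $\mathcal A$ grows.

Let $Q$ be the posterior given $X$ and $W_{<i}=(W_0,\dots,W_{i-1})$. It does not depend on $X_i$, and $\mathbf ED(Q\|P)\le H(W)\lesssim\tau^3K$. On $B$ we have $\beta f^+/\xi\ge f_J/\rho$, and the points with $\varphi>0$ are always retained. Since $W_0$ determines whether $\mathcal E$ holds, (e) and (b) give

$$r_i(X,W_{<i})\ge c\,\mathbf E\Big\{\mathbb 1_{\mathcal E}\int_B\varphi\,d\mu\Big\}-\frac{C\lambda H(W)}{\tau^2K}\gtrsim\lambda.$$

The conditional probability of $W_i=\pm$ is $\vartheta$ times the conditional mean of $A_i^\pm$, whether or not we also condition on $Z$. Probability vectors satisfy $\sum_j(\sqrt{y_j}-\sqrt{z_j})^2\le D(y\|z)$. The Cauchy–Schwarz inequality, the chain rule and (14) therefore give

$$\sum_{i,\pm}\mathbf E\big|\mathbf E\{A_i^\pm\mid X,W_{<i},Z\}-\mathbf E\{A_i^\pm\mid X,W_{<i}\}\big|\le\frac{\sqrt{CT\,I(W;Z\mid X)}}\vartheta\lesssim\sqrt\tau\,M\lambda.$$

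Consequently,

$$\sum_ir_i(X,Z)\gtrsim M\lambda.\tag{17}$$

For large $n$, the logarithmic factor in (17) does not depend on $C_1$.

Finally, consider any way of guessing the signs on $\mathcal D$. By (4), at the price of a factor $4$, the guess made when $i$ belongs to $\mathcal D$ may be taken to be a function $\hat y_i$ of $X$ and the data at the other indices.

Given $(X,\zeta,V)$, those data are independent of the selection of $i$. If $i\notin V$, then $i$ is selected with conditional probability at least $\varepsilon$, and at least $\varepsilon\xi$ when $A_i^->0$. Hence the expected cost at $i$ is at least

$$\frac{\varepsilon\xi}4\,\mathbf E\Big\{\mathbb 1_{\{i\notin V\}}\big(A_i^+\mathbb 1_{\{\hat y_i=-1\}}+A_i^-\mathbb 1_{\{\hat y_i=1\}}\big)\Big\}\ge\frac{\varepsilon\xi}4\big(r_i(X,Z)-C\lambda\delta\log n\big).$$

The last step uses Lemma 2(iii) and the fact that $A_i^\pm=0$ for $i\in S'$.

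Choose $C_1$ so that the sum of the subtracted terms is less than half of the bound in (17). Then $\Lambda_0\gtrsim\varepsilon\xi M\lambda$. By (12) and (a),

$$\Lambda_0/N_0\gtrsim\xi\lambda/\mu(B)\gtrsim\xi v,\qquad w\Lambda_0\gtrsim\tau^6n\lambda/\xi.$$

This proves (9), and with it the theorem. □

**Proof of Corollary 1.** If $p<p'<\infty$, apply Theorem 1 with $\gamma=(C\log^4n/n)^{1/(2+p')}$ and a large constant $C$. Letting $p'\downarrow p$ gives $\alpha^*\ge\alpha\ge1/(2+p)$.

For the converse we may assume that $p>0$ and $\alpha^*>0$. Take $0<p'<p$ and $0<\alpha'<\min(\alpha^*,1/2)$. There are $(\gamma,\gamma^{-p'})$-clouds for arbitrarily small $\gamma$. Apply Theorem 2 with $n=\gamma^{-2-p'}$ and $\kappa<p'/(2+p')$. The resulting $m$ tends to infinity as $\gamma\to0$, so eventually $R_m^*\le(m+1)^{-\alpha'}$. Hence

$$\gamma^{-p'}n^{-\kappa}\le(m+1)(R_m^*)^2\le(R_m^*)^{2-1/\alpha'}\le\big(\gamma/\log^Cn\big)^{2-1/\alpha'}.$$

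Letting $\gamma\to0$, then $\kappa\to0$, then $p'\uparrow p$, we obtain $\alpha'\le1/(2+p)$. □

**Proof of Corollary 2.** Let $p'$ be the growth exponent of $\mathcal F'$. Every cloud of $\mathcal F'$ is a cloud of $\mathcal F$ with multipliers in $[1/4,4]$. The preceding proof therefore gives

$$\min(\alpha(\mathcal F),1/2)\le\frac1{2+p'}=\min(\alpha(\mathcal F'),1/2).$$

The reverse inequality follows from $\mathcal F\subset\mathcal F'$. □
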